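# Cargo tunnels with few hubs: The complexity of scheduling shuttles that can overtake each other

Claude

*Autonomous unpublished manuscript*

**Abstract**

A cargo tunnel serves a few inner-city hubs and does not change once it is built. The known hardness results for scheduling unit-size shipments, however, place no bound on the number of hubs. This paper asks which fixed tunnels are hard to schedule. We fix the number of hubs, the shuttle capacity, and a common storage capacity, while departure slots, unloading time, and shipments form the input. For unit-size shipments, the problem is solvable in polynomial time if there is one hub, if shuttles hold one shipment, or if storage is unlimited. For every other tunnel, even feasibility is strongly NP-complete. Thus, two hubs suffice, and no finite amount of storage removes the difficulty. For these tunnels, we give an exact algorithm whose running time is exponential only in the square root of the number of slots. The order of this exponent is optimal under the exponential time hypothesis. Finally, for fixed numbers of hubs and shipment sizes, we derive a polynomial-time approximation scheme for the number of shipments moved.

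*Keywords:* Cargo tunnel; Scheduling; Computational complexity; Dynamic programming; Approximation scheme.

## 1 Introduction

Cargo tunnels take urban freight off the road. Shuttles leave a depot at prescribed times and unload at small hubs along a line, where the goods wait for their final delivery. Sikora, Boysen, and Briskorn [14] formalize the resulting cargo tunnel scheduling problem (CTSP). In their model, a shuttle stops exactly at the hubs for which it has cargo, and every stop takes the same time $P$.

They show that the CTSP is strongly NP-hard even if all shipments have unit size. These theorems leave the number of hubs unrestricted, whereas their computational study uses four hubs, and the Hamburg project they describe has one. An operator schedules the same tunnel every day. It is therefore natural to ask: *for which fixed tunnels is the CTSP hard?*

One might expect that it never is. With few hubs, a dynamic program could move through the slots and count the shipments sent to each hub. However, a shuttle that stops is overtaken by later shuttles that do not, so counting is not enough. Each decision interacts with its neighbors in time and with the decisions taken $P$ time units later. If the time axis is cut into pieces of length $P$ and the pieces are stacked, these interactions form a two-dimensional grid. We use this grid for both hardness proofs and algorithms.

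Let $I$ be the set of slots, $n$ the input length, and $\kappa$ the largest number of slots in an interval $[t,t+P)$. Our contributions are the following:

- We prove strong NP-completeness of feasibility for every fixed tunnel with at least two hubs, shuttle capacity at least two, and finite storage. This holds for unit-size shipments and slots that need not be consecutive (Theorem 1).
- For every fixed tunnel with finite capacities, we solve the CTSP with arbitrary integer sizes in time $2^{O(\min\{\kappa,\sqrt{|I|}\})}n^{O(1)}$ (Theorem 2). For the tunnels of Theorem 1, neither term in the exponent can be reduced in order under the exponential time hypothesis (ETH).
- For a fixed number of hubs and a fixed shuttle capacity, we show that unlimited storage makes the unit-size case polynomial (Theorem 3). This completes the unit-size classification of fixed tunnels with a common storage capacity (Corollary 1).
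- For fixed numbers of hubs and sizes, we can serve all but an $\varepsilon$-fraction of the shipments of a feasible instance in polynomial time, without exceeding any capacity or the optimal objective value (Theorem 4).

Section 2 discusses earlier work. Section 3 defines the problem and proves hardness. The exact algorithms follow in Section 4 and the approximation scheme in Section 5. Section 6 lists open cases.

## 2 Literature review

Three streams of research are relevant: (i) cargo tunnel scheduling, (ii) scheduling with handling times or exact delays, and (iii) algorithms for planar problems.

(i) Boysen et al. [4] coordinate a tunnel with a delivery person at a single hub. Boysen et al. [5] treat multiple hubs and minimize the number of shuttles in polynomial time for unit sizes and $P=0$. The closest work is [14], which has three hardness results. The first concerns differently sized shipments and unbounded shuttle capacity. The second shows that feasibility is hard for unit sizes once unloading takes time; its proof is omitted there as analogous to one in [5]. The third shows that minimizing occupation time is hard for unit sizes and $P=0$, by a reduction from a batching problem of Nonner [13] that creates one hub per interval. Neither unit-size theorem bounds the number of hubs. Both hold for consecutive slots, whereas our construction leaves gaps, as the model permits.

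(ii) Deza et al. [6] route parcels through line networks with load-dependent dwell times in a fluid model. Delays between operations are a known source of hardness when they vary between jobs [3, 15]. For identical coupled tasks, Ahr et al. [1] give a dynamic program that is exponential in the common delay. Our bound in terms of $\kappa$ is similar in spirit.

(iii) The connection between a linear order, edges of equal length, and leveled planar drawings is known from queue layouts [7]. We adapt three standard planar techniques. Crossings are replaced by logic gates, following Lichtenstein [10] and McColl [12]. Small separators yield square-root exponents, following Lipton and Tarjan [11]. Deleting periodically spaced layers yields an approximation scheme, following Baker [2].

To our knowledge, previous research has neither classified the CTSP for fixed tunnels nor derived subexponential running times or approximation guarantees for positive unloading times.

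## 3 Problem description

### 3.1 Problem definition and example

We use the model of [14]. Hubs $H=\{1,\dots,|H|\}$ lie at positions $p_1<\dots<p_{|H|}$ and have storage capacities $C^H_h\ge1$. Each slot $i\in I\subseteq\mathbb N$ offers one shuttle of capacity $C^V$, which leaves the depot at time $i$ and needs $T$ time units per unit of distance. Shipment $s\in S$ has a destination $h_s$, a due date $d_s$, and a size $c_s\ge1$. All data are integers, except that storage may be unlimited.

A solution assigns every shipment to a slot. A shuttle stops for $P$ time units at each destination of its cargo and waits nowhere else. If its $(j+1)$th stop is at hub $h$, unloading there ends at time $i+Tp_h+(j+1)P$.

From now on, we subtract $Tp_h+P$ from all times at hub $h$, including due dates. With these clocks, **the cargo for the $(j+1)$th stop of slot $i$ arrives at time $i+jP$**, whichever hub this is. A shipment occupies storage from its arrival until its due date, both included.

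A solution is feasible if no shipment is late, all shuttle and storage capacities hold, and at most $C^I$ shuttles are used. A used shuttle with last stop $h$ is occupied for $Tp_h$ time units plus $P$ per stop. The CTSP seeks a feasible solution of minimum total occupation time.

A *tunnel* is specified by $|H|$, $C^V$, and the storage capacities. It is *fixed* if these values are constants. We assume $P\ge1$ unless stated otherwise.

*Example:* Consider two hubs with storage capacity 1, $C^V=2$, $P=3$, and $I=\{0,1\}$. Hub 1 receives a unit shipment due at time 1. Hub 2 receives unit shipments due at times 1 and 3. If slot 1 stops at hub 1, it reaches hub 2 at time 4. Slot 0 must then bring both shipments to hub 2, which overflows. Hence, slot 0 stops at hub 1 and reaches hub 2 at time 3, while slot 1 overtakes it with the urgent shipment. In the only feasible solution, the shipments for hub 2 leave the depot in reverse due date order.

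### 3.2 Analysis of computational complexity

We use the following consequence of ETH: 3-SAT with $m$ clauses cannot be decided in time $2^{o(m)}$ [8].

**Theorem 1.** *Fix a tunnel with $|H|\ge2$, $C^V\ge2$, and finite storage capacities. Feasibility of the CTSP is strongly NP-complete, even if all sizes are 1, $C^I=\infty$, and only hubs 1 and 2 receive shipments. Under ETH, it cannot be decided in time $2^{o(\sqrt{|I|})}n^{O(1)}$ or $2^{o(\kappa)}n^{O(1)}$.*

The proof passes through an auxiliary problem.

WALL: Some positions of a grid with $R$ rows and $W$ columns are *cells*. The cells are partitioned into *blocks*. Each block consists of successive cells of one row, possibly with empty positions between them. Some pairs of cells $(r,c)$ and $(r+1,c)$ are *linked*. Is there a 0/1-labeling $x$ of the cells with exactly one 1 in every block and $x(r,c)\le x(r+1,c)$ for every link?

**Lemma 1.** *A 3-SAT formula with $m$ clauses can be transformed in polynomial time into an equivalent instance of WALL with $R,W=O(m)$.*

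*Proof.* We build the instance in steps. Each step appends an *action row* and then a *rest row*.

*Tracks.* A track represents a Boolean value. It has a *place* of four adjacent columns: a spare column, a positive column, a negative column, and another spare column. From its first to its last rest row, it has cells in the positive and negative columns, and vertically adjacent ones are linked. In each of these rows, the two cells form a block, unless the track is equated as described below.

Labels cannot decrease along either column, and the two labels sum to 1 in the first and the last rest row. Hence, both columns are constant. They hold a value $y$ and its complement $1-y$.

Two live tracks are *neighbors* if no live track lies between them. We use three operations.

- *Open* up to three neighboring tracks in a rest row, optionally subject to a clause with one literal from each. For the clause, the preceding action row gets one cell in the column of each literal, linked to the track's first cell in that column. These cells form a block. It can be labeled if and only if some literal is true.
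- *Equate* neighbors $y$ (left) and $z$ (right). In the action row, the negative cell of $y$ and the positive cell of $z$ form a block, which enforces $(1-y)+z=1$. Each of the other two cells forms a block with a new, unlinked cell in the adjacent spare column. These two blocks impose no restriction.
- *Close* a track by giving it no further cells.

Thus, an assignment of values to the tracks extends to a valid labeling exactly if it satisfies all clauses and equations. Operations in disjoint column ranges can share a step.

*Swapping neighbors.* We can impose any two-literal clause on two neighbors. To do so, we open two tracks between them subject to that clause, equate each with the adjacent original, and close both.

Next, we can insert $u=\mathrm{NAND}(y,z)$ between neighbors $y$ and $z$. We open $y',u,z'$ subject to $\neg y'\vee\neg u\vee\neg z'$, equate $y'=y$ and $z'=z$, and close $y'$ and $z'$. Then we impose $y\vee u$ and $u\vee z$.

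Four such insertions yield an exclusive or:
$$(y,z)\to(y,u,z)\to(y,v,u,w,z)\to(y,v,w,z)\to(y,v,\mathrm{NAND}(v,w),w,z)\to(y,\,y\oplus z,\,z),$$
where $v=\mathrm{NAND}(y,u)$ and $w=\mathrm{NAND}(u,z)$. Three insertions of an exclusive or yield
$$(y,z)\to(y,\,y\oplus z,\,z)\to(y,\,z,\,y\oplus z,\,y,\,z).$$
We close the first, third, and fifth track, which leaves $(z,y)$. Finally, we open tracks at the two original places, equate them with these two, and close the latter.

This swap restricts neither $y$ nor $z$, and it takes a constant number of steps. Giving each auxiliary track its own place, in an order compatible with the insertions, requires a constant number of places between the original two.

*The formula.* We create one track for each of the at most $3m$ variable occurrences, clause by clause, leaving room for a swap between neighbors. The first step opens these tracks subject to their clauses.

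We then sort the tracks by variable index. Odd-even transposition sort does so in at most $3m$ rounds, each consisting of disjoint swaps of neighbors [9, Section 5.3.4]. Two last steps equate all neighbors that belong to the same variable. The instance has $O(m)$ rows and columns, and it has a valid labeling exactly if the formula is satisfiable. □

*Proof of Theorem 1.* Membership in NP is clear. Take an instance of WALL from Lemma 1, and write $C_1=C^H_1$ and $C_2=C^H_2$.

We insert $C_1$ empty columns after every column and again call the width $W$. The $C_1$ positions directly to the right of the last cell of a block are its *plugs*.

Set $F=C_1+2C_2+2$ and $P=FW$. For $k=0,\dots,2R+1$, *lap* $k$ is the interval $[kP,(k+1)P)$. Each lap is divided into $W$ *fields*, one per column, whose times have *offsets* $0,\dots,F-1$. Grid position $(r,c)$ is represented by the time
$$\tau(r,c)=\bigl(2(R-r)+1\bigr)P+(c-1)F.$$
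Thus, rows occupy odd laps in reverse order, and $\tau(r,c)=\tau(r+1,c)+2P$.

A *flush* at hub $h$ is a set of $C_h$ shipments with a common due date. A *test* is a single shipment for hub 2. The instance consists of the following elements.

1. Every field of every lap has a flush at hub 2, due at offset $F-1$.
2. Every field of every even lap has slots at offsets $1,\dots,F-1$. One shipment for hub 1 is due at each of the offsets $1,\dots,C_2+1$, and a flush at hub 1 is due at offset $F-1$.
3. Every block has a slot at the time of each of its cells and plugs. A *block shipment* for hub 1 is due at the time of its last cell. A flush at hub 1 is due at the time of its last plug. For each plug slot $t$, a test is due at $t+P$.
4. For every link between $(r,c)$ and $(r+1,c)$, let $t=\tau(r+1,c)$. There is a *relay* slot $t+P$, and tests are due at $t+P$ and $t+2P$.

Call a slot *local* if it carries a shipment for hub 1. Slot $t$ can deliver to hub 2 at time $t+P$ if it is local, and at time $t$ otherwise.

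*From a feasible solution to a labeling.* A flush fills its hub at its due date. Hence, every shipment for this hub with a later due date arrives after that time.

Every test is due at offset 0, one time unit after a flush. It therefore arrives exactly at its due date. Consequently,
$$\text{a test at time }t\text{ requires a local slot }t-P\text{ or a non-local slot }t.\tag{1}$$

There is no slot $P$ time units after a plug, since inserted columns contain no links. By (1), all plugs are local.

Consider a block. The last due date at hub 1 before its first cell is that of a flush. The only slots after this flush and up to the block's own flush are its cells and plugs. Therefore, the cargo these slots bring to hub 1 consists exactly of the block shipment and the $C_1$ flush shipments. The plugs leave after the block shipment is due, and all $C_1$ of them are local. So they take one flush shipment each, and exactly one cell of the block is local.

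Label the local cells 1 and the other cells 0. Consider a link with $x(r,c)=1$, and let $t=\tau(r+1,c)$. Slot $t+2P$ is local, so the relay is local by (1). Applying (1) to the test at $t+P$ shows that slot $t$ is local. Thus, $x(r+1,c)=1$, and the labeling is valid.

*From a labeling to a feasible solution.* In each block, the cell labeled 1 takes the block shipment. Each plug takes one shipment of the block's flush and its own test. The fields of the even laps are served as follows.

| Slots of the field | Cargo of each slot |
|---|---|
| Relay, if it exists and its link has $x(r,c)=1$; otherwise the slot at offset 1 | the hub-1 shipment due at offset 1 |
| Offsets $2,\dots,C_2+1$ | the hub-1 shipment due at that offset, and one shipment of the hub-2 flush in the same column of the next lap |
| Next $C_2$ offsets | one shipment of the field's hub-2 flush |
| Last $C_1$ offsets | one shipment of the field's hub-1 flush |

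It remains to assign the two tests of each link. Let $t=\tau(r+1,c)$. If $x(r,c)=1$, slots $t$ and $t+P$ are local and take the tests at $t+P$ and $t+2P$, respectively. Otherwise, slots $t+P$ and $t+2P$ are non-local and take them.

Each slot has only one possible arrival time at hub 2, so it receives at most one test. Hence, no shuttle carries more than one shipment per hub. Now group the shipments of hub $h$ by due date. Each group has 1 or $C_h$ members, all of which arrive on time and after the preceding group has left. The solution is feasible.

*Size.* For a fixed tunnel, $|I|$, $|S|$, and all times are $O(RW)=O(m^2)$, and $\kappa\le P=O(m)$. This proves strong NP-hardness. Either of the two stated running times would decide 3-SAT in time $2^{o(m)}$. □

## 4 Exact algorithms

### 4.1 A dynamic programming approach

A *type* is a pair of destination and size that occurs in $S$. Let $q$ be the number of types. In this section and the next, $|H|$ and $q$ are bounded by constants. This holds in particular if $|H|$ and $C^V$ are fixed, because shipments larger than $C^V$ can never be moved.

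A *load* specifies a number of shipments of each type, with total size at most $C^V$. A *plan* gives each slot a load, with at most $C^I$ loads nonzero. A plan determines all stops, all arrival times, and the occupation time.

**Lemma 2.** *A plan is induced by a feasible solution if and only if the following conditions hold.*

*(a) For each type and time $t$, at least as many shipments arrive up to $t$ as are due up to $t$, with equality for large $t$.*

*(b) For each hub $h$ and time $t$, the total size arriving up to $t$, minus the total size due before $t$, is at most $C^H_h$.*

*Proof.* Condition (a) is necessary for timely delivery. If it holds, matching the arrivals and due dates of each type in chronological order makes every shipment punctual. When all shipments are punctual, the difference in (b) is the storage occupied at time $t$. □

All arrivals take place in the set
$$E=\{i+jP : i\in I,\ 0\le j<|H|\},\qquad |E|\le|H|\,|I|.$$
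We assume that no shipment is due before $\min E$, since the instance is infeasible otherwise. For $t\in E$, let $t^+$ be the next element of $E$, or $\infty$ if there is none.

We define a graph $G$ on $E$ with two kinds of labeled edges.

- A *stock edge* leads from $t$ to $t^+$ if $t^+$ is finite. Its label counts the stored shipments of each type after all pickups before $t^+$.
- A *transit edge* leads from $t$ to $t+P$ if both belong to $E$. Its label is a list of $|H|-1$ loads. The $j$th is what the shuttle of slot $t-(j-1)P$ still carries after its $j$th stop.

Missing edges are treated as having label zero. Node $t$ is *consistent* if the labels of its edges can be obtained as follows.

1. Choose a load for slot $t$, which must be zero if $t\notin I$, and charge its occupation time.
2. The new load and each nonzero load on the incoming transit edge deliver all shipments for their nearest destination. The remainders, each advanced by one stop, form the outgoing transit label.
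3. The incoming stock plus these deliveries must respect the storage capacities.
4. Subtract the shipments due in $[t,t^+)$. The result must be nonnegative and equal the outgoing stock label.

By induction over time, the chosen loads determine all labels. No shipment arrives strictly between $t$ and $t^+$. Hence, step 3 expresses condition (b), and step 4 expresses condition (a). The labelings that are consistent everywhere and use at most $C^I$ nonzero loads therefore correspond to the plans of Lemma 2, with the same occupation time.

Our dynamic program (DP) processes the nodes in any prescribed order, which need not be chronological. An edge is *cut* if exactly one of its ends has been processed. A state consists of the labels of the cut edges and the number of shuttles used so far. Its value is the least occupation time for which all processed nodes are consistent.

To process a node, we enumerate its load and the labels of its at most four edges, and we extend all compatible states. This is correct because processed and unprocessed nodes interact only through the cut edges and the shuttle count. Each edge has at most $(|S|+1)^{q|H|}$ labels. The running time is thus polynomial in $n$ and the largest number of states, and backtracking recovers an optimal solution.

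If $P=0$, every shuttle delivers its whole load at its own node. There are no transit edges, and chronological processing takes polynomial time.

### 4.2 Choosing the processing order

We now call the nonempty sets $E\cap[kP,(k+1)P)$ *laps*. Transit edges join successive laps and preserve the residue modulo $P$.

**Lemma 3.** *Suppose the laps are grouped into bands of at most $\beta$ successive laps, and at most $\alpha$ transit edges join any two successive bands. Then there is an order that never cuts more than $2\beta$ stock edges and $2\alpha+1$ transit edges.*

*Proof.* Process the bands chronologically. Within a band, order the nodes by $t\bmod P$, breaking ties by $t$.

At any moment, the processed nodes are the earlier bands and an initial segment of each lap of the current band. They form at most $\beta$ intervals on the path of stock edges, so at most $2\beta$ stock edges are cut.

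Within the current band, only one residue class can be partly processed, and its processed part is an initial segment. This cuts at most one transit edge. Every other cut transit edge joins the current band to its predecessor or successor. □

**Theorem 2.** *Let $|H|$ be fixed. The CTSP can be solved to optimality in time*

*(a) $2^{O(\kappa)}n^{O(1)}$, if $C^V$ is fixed;*

*(b) $2^{O(\sqrt{|I|})}n^{O(1)}$, if $C^V$ and all storage capacities are fixed and finite;*

*(c) $n^{O(\min\{\kappa,\sqrt{|I|}\})}$, if the number of distinct sizes is fixed and the capacities are part of the input.*

*Proof.* First, let every lap be a band. For each $j$, a lap contains at most $\kappa$ times of the form $i+jP$. Hence, $\beta=1$ and $\alpha\le|H|\kappa$. If $C^V$ is fixed, a transit edge has a constant number of labels. The two cut stock edges contribute only a polynomial factor, which proves (a).

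Second, end a band after a lap whenever at most $\sqrt{|E|}$ transit edges lead from it to the next lap. Then $\alpha\le\sqrt{|E|}$. Every lap of a band except the last has more than $\sqrt{|E|}$ outgoing transit edges, and there are at most $|E|$ transit edges in total. Hence, $\beta\le\sqrt{|E|}+1$, and $O(\sqrt{|I|})$ edges are cut. Under the assumptions of (b), stock edges also have a constant number of labels, which proves (b).

For (c), take the better of the two orders and use the general bound on the number of labels. □

### 4.3 Polynomially solvable tunnels

Theorem 1 holds for arbitrarily large finite storage. With unlimited storage, however, early arrivals are harmless, and an exchange argument limits the number of shuttles that stop more than once.

**Theorem 3.** *Let $|H|$ and $C^V$ be fixed, and let all sizes be 1. The CTSP is solvable in polynomial time if $|H|=1$, if $C^V=1$, or if all hubs have unlimited storage.*

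*Proof.* We process the nodes chronologically, so that at most one stock edge is cut. If $|H|=1$ or $C^V=1$, no shuttle stops twice. All transit labels are zero, and the number of states is polynomial.

Now let storage be unlimited, and take an optimal plan. Consider a load $v$ with at least two destinations. Let it contain $v_h$ shipments for hub $h$ and $\ell=\sum_h v_h\le C^V$ shipments in total. We claim that fewer than $\ell$ shuttles with load $v$ depart in any interval $[t,t+P)$.

Otherwise, take $\ell$ such shuttles in order of departure. Going through the hubs in increasing order, give each of the next $v_h$ shuttles exactly $\ell$ shipments for hub $h$ and nothing else. Every hub still receives $\ell v_h$ shipments from these shuttles.

Let $g$ be the nearest destination of $v$. For each $j\le\ell$, the first $j$ shuttles now bring
$$\ell\min\{j,v_g\}\ge jv_g$$
shipments to $g$, and deliveries to $g$ still occur at the departure times. For every other hub, all deliveries of these shuttles now occur before $t+P$, whereas none did before.

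Thus, condition (a) of Lemma 2 still holds, and condition (b) is void. The number of shuttles is unchanged. Each of the $\ell$ shuttles saves at least one stop and travels no farther than before. This contradicts optimality and proves the claim.

It follows that at most $B=C^V(C^V+1)^{|H|}$ shuttles with multiple stops depart in any such interval. After node $t$ is processed, a cut transit edge has a nonzero label only if it carries such a shuttle that departed in $(t-(|H|-1)P,\,t]$. Each shuttle appears on at most one cut edge.

We may therefore discard all states with more than $(|H|-1)B$ nonzero transit labels. This bound is a constant, so polynomially many states remain. □

Together, Theorems 1 to 3 answer the question of the introduction.

**Corollary 1.** *Fix $|H|$, a finite $C^V$, and a common storage capacity $C^H\in\{1,2,\dots\}\cup\{\infty\}$. For unit sizes, the CTSP is solvable in polynomial time if $|H|=1$, $C^V=1$, or $C^H=\infty$. In all other cases, it is strongly NP-hard and solvable in time $2^{O(\sqrt{|I|})}n^{O(1)}$, but under ETH not in time $2^{o(\sqrt{|I|})}n^{O(1)}$.*

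## 5 An approximation scheme

Since feasibility is hard, an efficient method cannot be guaranteed to serve all shipments of a feasible instance. In practice, the remaining ones would go by road. We call a feasible solution for a subset of $S$ a *partial solution*.

**Theorem 4.** *Let $|H|$ and the number of distinct sizes be fixed, and let $0<\varepsilon<1$. In time $n^{O(1/\varepsilon)}$, one can compute a list of partial solutions with the following property. For every partial solution $a$, some member of the list moves at least $1-\varepsilon$ times as many shipments as $a$ and has no larger occupation time.*

*Proof.* Discard all shipments that are larger than $C^V$ or due before $\min E$. In step 4 of the consistency rule, allow any subset of the shipments due in $[t,t^+)$ to be subtracted. Only the number chosen of each type matters. Add the total number of chosen shipments to the state. By Lemma 2, the DP now finds a cheapest partial solution for every attainable number of shipments.

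Let $K=\lceil|H|/\varepsilon\rceil$. For $\rho=0,\dots,K-1$, obtain $G_\rho$ by deleting all transit edges that start at a time $t$ with $\lfloor t/P\rfloor\equiv\rho\pmod K$. As before, missing edges have label zero. Lemma 3 applies to $G_\rho$ with $\alpha=0$ and $\beta=K$, so the DP takes time $n^{O(K)}$. We list its solutions for all $\rho$.

A shuttle of $a$ uses at most $|H|-1$ transit edges. It thus uses a deleted edge for at most $|H|-1$ values of $\rho$. By averaging, there is a $\rho$ for which the affected shuttles carry at most an $\varepsilon$-fraction of the shipments of $a$.

Cancel these shuttles together with their entire cargo. The other shuttles keep their stops and arrival times. Storage use, shuttle count, and occupation time do not increase. The resulting partial solution is represented in $G_\rho$, so the list contains one with the same number of shipments and no larger occupation time. □

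In particular, maximizing the number of shipments moved admits a polynomial-time approximation scheme. For a feasible instance, the cheapest listed solution with at least $(1-\varepsilon)|S|$ shipments does not exceed the optimal occupation time. The loss of $\varepsilon|S|$ shipments cannot be replaced by a smaller power of $|S|$.

**Theorem 5.** *Fix a tunnel as in Theorem 1 and $0<\delta<1$. Unless $\mathcal P=\mathcal{NP}$, no polynomial-time algorithm finds, for every feasible unit-size instance, a partial solution that omits at most $|S|^{1-\delta}$ shipments.*

*Proof.* Let $J$ be an instance from the proof of Theorem 1, with $\sigma$ shipments. Concatenate $M$ copies of $J$, each shifted by $(2R+2)P$ against its predecessor. A value of $M$ polynomial in $\sigma$ ensures $(M\sigma)^{1-\delta}<\lfloor M/2\rfloor$. If $J$ is feasible, so is the concatenation.

Conversely, a partial solution omitting fewer than $\lfloor M/2\rfloor$ shipments serves two successive copies completely. At both hubs, each copy ends with a flush, and none of its slots can deliver after this flush. Hence, the shipments of the second copy travel in its own slots, and these slots carry no other shipments. This gives a feasible solution of $J$. The algorithm would therefore decide feasibility of $J$. □

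## 6 Conclusions

This paper determines which fixed tunnels with a common storage capacity are hard to schedule for unit-size shipments. Hardness arises as soon as there are two hubs, room for two shipments in a shuttle, and finite storage. The grid structure created by the constant unloading time causes this hardness. It also yields an exact algorithm with an ETH-optimal exponent and an approximation scheme.

For a given tunnel, the exponential part of the effort can be confined to $\kappa$, the number of departures during one unloading time. The tunnels tested in [14], with four hubs, $C^V=50$, and storage between 50 and 100, all fall under Theorem 1. Their test instances, however, have $\kappa\le3$ and thus lie in a class that is polynomially solvable by Theorem 2(a). The constants of our DP are far too large at these capacities, and we do not claim that it competes with a MIP solver. Our results rather suggest that benchmarks should also include many departures per unloading time.

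Three cases remain open. Our reduction leaves gaps between slots, so it does not settle fixed tunnels with evenly spaced departures. The classification does not cover all tunnels that mix finite and unlimited storage. Finally, the exchange argument of Theorem 3 needs unit sizes, and its running time is polynomial only for a fixed shuttle capacity.
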